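# STOIC: Edge Connectivity Five Is the Threshold for Compressive Network Tomography without Repeated Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many end-to-end probes are needed to recover the delays of $k$ congested links out of $n$ when no probe may use a link twice. Existing compressive schemes for general topologies make packets retrace links. We show that this is unnecessary in every 5-edge-connected network. Our algorithm, STOIC (Sparse Tomography, Once per lInk, via Compressive sensing), designs $O(k\log^2(en/k))$ non-adaptive closed trails through a single monitor and recovers every $k$-sparse delay vector by linear programming. It assumes nothing further about degrees, expansion, mixing time or diameter. The number five is best possible: some 4-edge-connected networks need $\Omega(n)$ trails when $k=2$. In 7-edge-connected networks we obtain stable recovery from $O(k\log(en/k))$ trails, which is optimal even without topological constraints. Finally, we determine the connectivity threshold for every limit $M$ on the number of times a probe may cross a link.

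## I. Introduction

Network tomography infers the state of internal links from end-to-end measurements [1]. When only $k$ of the $n$ links are congested, compressive sensing suggests that about $k\log n$ probes should be enough. The difficulty is that each row of the measurement matrix must be a route that a packet can follow.

Xu, Mallada and Tang [2] used random walks, which work on rapidly mixing networks whose degrees grow with $k$. Wang *et al.* [3] measured connected sets of links by crossing each link once in each direction. The FRANTIC algorithm of Cai, Bakshi, Jaggi and Chen [4] handles every connected network. It compares a reference walk with a second walk that bounces back and forth on selected links, so that each selected link is crossed at least three times.

Thus the results for general networks depend on retracing links. A route that never repeats a link, called a *trail*, is simpler to realize, since the incoming port of a packet determines its outgoing port. Gopalan and Ramasubramanian [5] showed that $n$ closed trails from one monitor identify all link delays exactly when the network is 3-edge-connected. Does some fixed connectivity also make compressive measurement by trails possible, and if so, which?

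## II. Our contribution

### A. Summary

The answer is five.

- In every 5-edge-connected network, $O(k\log^2(en/k))$ closed trails recover all $k$-sparse delay vectors.
- In some 4-edge-connected networks, $\Omega(n)$ trails are needed for $k=2$.
- In every 7-edge-connected network, $O(k\log(en/k))$ closed trails give stable recovery.

For connectivity five and six we prove exact recovery only, and we leave open whether the second logarithm is needed. Decoding takes polynomial time, rather than the sublinear time of [4].

### B. Techniques and results

A probe consists of a fixed tree and a random set of links that makes all degrees even. Completing a tree in this way is Jaeger's construction of a spanning closed trail [6]. In Section VI we show that random completions form a sub-Gaussian sensing matrix, except that some links are indistinguishable. In Section VII we recover the links in rounds, using Catlin's reduction [7] on those already recovered. The main work is in Section VIII, where we prove that each round can recover a constant fraction of the remaining links.

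| Reference | Crossings of a link | Number of probes | Topology |
|---|---|---|---|
| [2] | may repeat | $O(kT^2\log n)$ | nearly regular, mixing time $T$, degrees growing with $k$ |
| [3] | 2 | $O(Rk\log n)$ | radius $R$ |
| [4] | $O(M)$, at least 3 if selected | $O(k\lceil\log n/\log M\rceil)$ | connected |
| [5] | 1 | $n$ | 3-edge-connected |
| This paper | 1 | $\Omega(n)$ in the worst case | 4-edge-connected |
| This paper | 1 | $O(k\log^2(en/k))$ | 5-edge-connected |
| This paper | 1 | $O(k\log(en/k))$ | 7-edge-connected |

*Table I. Related work.* Disjoint spanning trees were used for Boolean failure localization by Harvey *et al.* [8]; see also [9]. Those guarantees require connectivity or expansion that grows with $k$.

### C. Explanation of design parameters

We write $M$ for the largest number of times a probe may cross one link, counting both directions. Trails are the case $M=1$. A trail may revisit nodes, and we do not bound its length. Revisiting nodes cannot be avoided: a simple path or cycle in $K_{\lambda,N}$ has at most $2\lambda$ links, so $\Omega(n)$ of them are needed just to cover that network for any fixed $\lambda$.

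## III. Model and problem formulation

*Network and delay model.* The network $G=(V,E)$ is undirected and has $n$ links. Parallel links are allowed; loops arise only from contractions. One node $r$ is the monitor. The delay vector is $x\in\mathbb R^E$, and $1\le k\le n$. We write $\operatorname{tail}_k(x)$ for the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector.

*Measurement model.* A probe is a walk and returns the sum of the delays along it. All probes are fixed in advance. A subgraph is *even* if all its degrees are even. By Euler's theorem, a connected even subgraph containing $r$ can be probed by one closed trail from $r$.

*Cuts.* A *cut* is the set of links with exactly one end in some node set. Over $\mathbb F_2$, the cuts form the orthogonal complement of the even subgraphs. Two non-bridge links are *in series* if they are equal or together form a cut. This is an equivalence relation, whose classes are the *series classes*. A cycle through a link contains its whole class.

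We use two standard facts. For a partition $\mathcal P$ of $V$, let $e_A(\mathcal P)$ count the links of $A$ between different parts, and put $e(\mathcal P)=e_E(\mathcal P)$.

**Fact 1** (Tutte, Nash-Williams, Edmonds; see [10, Chs. 42, 51]). The unions of $h$ forests are the independent sets of a matroid $\mathcal U_h$, in which $A$ has rank
$$h(|V|-1)-\max_{\mathcal P}\{h(|\mathcal P|-1)-e_A(\mathcal P)\}.$$
In particular, a $2h$-edge-connected graph has $h$ link-disjoint spanning trees. In a loopless graph, a circuit of $\mathcal U_2$ minus any one link consists of two disjoint spanning trees of its node set. A matroid in which every set $A$ has rank at least $|A|/c$, with $c$ an integer, can be partitioned into $c$ independent sets. All these objects can be found in polynomial time.

Suppose $G$ is $(2h+1)$-edge-connected, and let $\mathcal D_h$ be the dual of $\mathcal U_h$. Its independent sets are those whose deletion leaves $h$ disjoint spanning trees. Since $e(\mathcal P)\ge(2h+1)|\mathcal P|/2$ whenever $|\mathcal P|\ge2$, its rank function satisfies
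$$\rho(A)=|A|-\max_{\mathcal P}\{h(|\mathcal P|-1)-e(\mathcal P)+e_A(\mathcal P)\}\ \ge\ \frac{|A|}{2h+1}.\tag{1}$$

**Fact 2** ([11, Thms. 6.12 and 9.6]). There is an absolute constant $C$ with the following property. Let $\Phi$ have $m$ independent rows $\phi\in\mathbb R^q$ with $\mathbb E\,\phi\phi^T=I$ and $\mathbb E\,e^{\langle u,\phi\rangle}\le e^{3\|u\|_2^2/2}$ for all $u$. Let $1\le s\le q$ and $m\ge C(s\log(eq/s)+\log(1/\varepsilon))$. With probability at least $1-\varepsilon$, for every $a$, every $\ell_1$-minimal solution of $\Phi\hat a=\Phi a$ satisfies $\|\hat a-a\|_1\le C\operatorname{tail}_s(a)$.

## IV. Key ideas

**Idea 1:** *Random cycles can replace local loops.* Reserve a tree to keep the probe connected, and vary the remaining links by a random even subgraph. Links in series change together, so we learn one signed sum per series class. As in [4], subtracting two probes cancels their common part.

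**Idea 2:** *Recovered links no longer interfere.* A class reveals the delay of a link as soon as its other links are known. It therefore suffices to isolate a constant fraction of the unknown links at a time.

**Idea 3:** *Parity makes up for the missing density.* Deleting a spanning tree from a 5-regular network leaves average degree about three, and such a graph need not have any one-link class. However, a node of odd degree must meet a bridge or be 3-edge-connected to another node. After we release the leaves of the tree, this observation leaves only two obstructions, short cycles and ladders. We handle each by changing the tree.

## V. Main Results

**Theorem 1** (Tomography by trails). *Let $G$ be 5-edge-connected and let $r$ be any node. In randomized polynomial time, STOIC constructs $O(k\log^2(en/k))$ closed trails through $r$. With probability at least $1-1/n$, their outputs determine every $k$-sparse $x\in\mathbb R^E$. The decoder solves $O(\log n)$ linear programs.*

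**Theorem 2** (Stable tomography by trails). *Let $G$ be 7-edge-connected. In randomized polynomial time one can construct $O(k\log(en/k))$ closed trails through $r$ such that, with probability at least $1-1/n$, a linear programming decoder returns for every $x\in\mathbb R^E$ an estimate satisfying*
$$\|\hat x-x\|_1=O(\operatorname{tail}_k(x)).$$

This guarantee requires $\Omega(k\log(en/k))$ measurements even for unconstrained matrices [11, Ch. 11].

**Theorem 3** (Four is not enough). *There are arbitrarily large simple 4-edge-connected networks in which at least $n/48$ trails, open or closed, are needed to locate two links of unit delay. A randomized design that succeeds with probability $1/2$ on each such input needs at least $n/96$.*

**Theorem 4** (The threshold for every $M$). *Put $\lambda(1)=5$, $\lambda(2)=3$, $\lambda(3)=2$, and $\lambda(M)=1$ for $M\ge4$. Suppose a probe may cross each link at most $M$ times.*

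1. *In every $\lambda(M)$-edge-connected network, $O(k\log^2(en/k))$ probes recover all $k$-sparse vectors.*
2. *For $M=1,2,3$, some $(\lambda(M)-1)$-edge-connected networks need $\Omega(n)$, $\Omega(n)$ and $\Omega(\sqrt n)$ probes, respectively, when $k=2$.*

## VI. Compressive sensing through a frame

Let $S\subseteq E$ be the set of *unknown* links. The delays of the other links are *known* to the decoder.

**Definition 1** (Frame). A *frame* is a tree $B$ containing $r$ such that $H=(V,E\setminus E(B))$ is connected and every cycle of $G$ containing an unknown link meets $V(B)$. The frame *exposes* a link if that link is the only unknown member of a series class of $H$.

*Measurement design.* Choose $J\subseteq E(H)$ uniformly among the sets for which $B\cup J$ is even. Such sets exist because $H$ is connected, and they form a coset of its space of even subgraphs. Probe the component of $B\cup J$ containing $B$. Every other component is a union of cycles avoiding $V(B)$. Hence the probe contains all unknown links of $B\cup J$.

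**Lemma 1.** *Put $s=\min(k,|S|)$. With probability at least $1-\varepsilon$, a set of $O(s\log(e|S|/s)+\log(1/\varepsilon))$ independent probes determines the delays of all exposed links, for every $k$-sparse $x$. For arbitrary $x$, the total $\ell_1$ error on these links is $O(\operatorname{tail}_k(x))$.*

*Proof.* Put $\chi_e=1$ if $e\in J$ and $\chi_e=-1$ otherwise. The product $\prod_{e\in A}\chi_e$ is constant if $A$ is a cut of $H$, and is a uniform sign otherwise.

Choose a representative of each series class $K$ that meets $S$, and let $\xi_K$ be its sign. Then $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=I$. Bridges have constant signs, and $\chi_e=\eta_e\xi_K$ for $e\in K$, where $\eta_e$ is a fixed sign. Define
$$a_K=\sum_{e\in K\cap S}\eta_ex_e .$$
After known delays are subtracted, the difference of two independent probes is $\frac12\langle\xi-\xi',a\rangle$. The classes are disjoint, so $\operatorname{tail}_k(a)\le\operatorname{tail}_k(x)$. If $e\in K$ is exposed, then $a_K=\eta_ex_e$.

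To bound the moment generating function we use a covering argument of Jaeger [12]. Contract all links of $H$ except the representatives. The result has no cut of size one or two. Doubling its links and applying Fact 1 gives three spanning trees with no link common to all three. Thus the representatives split into three sets, none of which contains a nonempty cut. The signs within each set are independent. Hölder's inequality now gives
$$\mathbb E\,e^{\langle u,\xi\rangle}\le\prod_K\cosh(3u_K)^{1/3}\le e^{3\|u\|_2^2/2}.$$
Apply Fact 2 to the rows $(\xi-\xi')/\sqrt2$. ∎

*Proof of Theorem 2.* By (1) and Fact 1, $E$ splits into sets $F_1,\dots,F_7$ such that each $G-F_i$ has three disjoint spanning trees. Use one of these trees as a frame, with $S=E$. The other two provide two link-disjoint paths between the ends of each $e\in F_i$. Hence $e$ lies in no cut of $H$ of size at most two, and is exposed. Apply Lemma 1 to the seven frames with $\varepsilon=1/(7n)$. ∎

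## VII. The STOIC algorithm

### A. Link delay estimCall a graph *doubly spanned* if it has two link-disjoint spanning trees. Call $(G,S)$ *reduced* if the known links contain no loop, no triangle, and no doubly spanned subgraph on two or more nodes. In particular, there is then no known cycle of length at most three.

**Lemma 2** (Many exposed links). *There is an absolute constant $\gamma>0$ with the following property. If $G$ is loopless and 5-edge-connected, $|V|\ge2$, and $(G,S)$ is reduced, then a frame exposing at least $\gamma|E|$ links can be found in polynomial time.*

We prove Lemma 2 in Section VIII.

*Proof of Theorem 1.* We first describe one round, for a given nonempty $S$.

*Reduction.* Let $X$ be a known triangle or a known doubly spanned subgraph. For every $O\subseteq V(X)$ of even size, $X$ has a connected spanning subgraph whose odd-degree nodes are exactly $O$. For a triangle, use the triangle or a two-link path. Otherwise, take one tree and correct its parities using the other.

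It follows that a connected even subgraph of $G/X$ through the monitor lifts to one in $G$ with the same unknown links. This is Catlin's reduction [7]. Contract such subgraphs and discard known loops until the pair is reduced. Contraction preserves 5-edge-connectivity.

*Measurement design.* If at least half of $S$ has become loops, any spanning tree with connected complement is a frame exposing them. Otherwise discard the loops and apply Lemma 2. In either case a constant fraction of $S$ is exposed. Draw the probes of Lemma 1 with $\varepsilon=n^{-2}$ and lift them to the original network.

Start with $S_1=E$, and obtain $S_{j+1}$ from $S_j$ by deleting the exposed links. These sets depend only on the topology, so the design is non-adaptive. Their sizes decrease geometrically, giving $O(\log n)$ rounds, and at most $n$.

There are $O(\log(en/k))$ rounds with $|S_j|>k$. The remaining sets have total size $O(k)$. The total number of probes is therefore
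$$O\big(k\log^2(en/k)+k+\log^2n\big)=O\big(k\log^2(en/k)\big).$$

*Reconstruction.* Decode the rounds in order, subtracting previously recovered delays. By the union bound, the guarantee of Lemma 1 holds in all rounds with probability at least $1-1/n$. ∎

### B. Sharpness of the threshold

*Proof of Theorem 3.* Take a ring of $N\ge3$ nodes and double each link. Let a trail use $t_i\in\{0,1,2\}$ links of the $i$-th parallel pair.

The parity of $t_i$ can change only at the two ends of the trail. The indices with $t_i>0$ form a cyclic interval, and two positive values of the same parity are equal. Hence $t_i\ne t_{i+1}$ for at most four indices.

Consider the $N$ inputs that put unit delay on both links of one pair. On these inputs, $m\ge1$ trails produce at most $4m$ different output vectors. Exact recovery requires $m\ge N/4$, and success probability $1/2$ on a uniform input requires $m\ge N/8$.

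Finally, replace each node by $K_5$, attaching its four ring links at distinct nodes. The network is now simple and 4-edge-connected, with $n=12N$. Its trails project to trails of the doubled ring. ∎

*Proof of Theorem 4.* For $M\le3$, replace each link by $M$ parallel copies and apply Theorem 1 with sparsity $Mk$. For $M\ge4$, start with a closed walk that crosses every link twice. Adding one local loop on each link of any chosen set, as in [4], lets us measure the delay of that set. Fact 2 with random signs completes part 1.

For part 2, the case $M=1$ is Theorem 3. For $M=2$, the same argument applies to an ordinary ring.

For $M=3$, join $N$ paths of length $N$ at a common end. In this tree, the links that a walk crosses an odd number of times form a path, which meets at most two legs. If $2m<N-1$, some leg has only even multiplicities in all $m$ probes. On that leg each probe has multiplicity two on an interval and zero elsewhere. Two consecutive links therefore have identical columns. Thus $m\ge(\sqrt n-1)/2$. ∎

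## VIII. Exploiting network structure

Throughout this section, $(G,S)$ satisfies the hypotheses of Lemma 2. All implied constants are absolute.

### A. Short cycles

A *short cycle* consists of two unknown links, called its *pair*, and at most one known link.

**Lemma 3.** *Given a family $\mathcal C$ of node-disjoint short cycles, one can find in polynomial time a frame exposing $\Omega(|\mathcal C|)$ links.*

*Proof.* Say that a spanning tree $T$ *serves* a short cycle if the cycle lies in $H=G-E(T)$ and $H$ remains connected after its pair is deleted. Both links of the pair are then exposed: their series classes lie on the cycle, and they are not in series with each other. We construct two trees, one of which serves $\Omega(|\mathcal C|)$ cycles. Assume $\mathcal C\neq\emptyset$.

*Step 1: a greedy choice.* Choose a maximal family of pairs whose union is independent in $\mathcal D_2$, and let $t$ be its size. By the rank formula in (1), any two links are independent, so $t\ge1$. Two disjoint spanning trees avoid all chosen pairs. Each chosen cycle has at most one further link, so one of the trees serves at least $t/2$ cycles.

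Let $A$ be the closure of the chosen links in $\mathcal D_2$, and let $R$ be the set of ends of links in $A$. By (1), $|A|\le10t$ and $|R|\le20t$. By maximality, every pair disjoint from $A$ lies in a parallel class of $\mathcal D_2/A$. Let $\mathcal K$ be the family of parallel classes that contain a pair.

*Step 2: the structure of a class.* The complement of a flat of $\mathcal D_2$ is a union of circuits of $\mathcal U_2$. Each connected component of this complement is therefore doubly spanned, and remains so after any one link is deleted. This applies to the flats $A$ and $A\cup K$, for $K\in\mathcal K$. Moreover, by duality, any circuit of $\mathcal U_2$ in $G-A$ that meets $K$ contains $K$.

Thus $K$ lies in one component $X$ of $G-A$. Let $X-K$ have $w$ components. Every link of $K$ joins two of them, since otherwise some circuit would meet $K$ in that link alone. Deleting $K$ lowers the $\mathcal U_2$-rank by $|K|-1$. Counting components shows that it lowers this rank by $2(w-1)$. Hence $|K|=2w-1$ and $w\ge2$.

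Each component of $X-K$ meets at least three links of $K$, because $X$ minus any link is doubly spanned. A component disjoint from $R$ meets at least five. These numbers sum to $4w-2$, so
$$\text{at least } w/2+1 \text{ components of } X-K \text{ meet } R. \tag{2}$$

*Step 3: most classes lie in chains.* Fix a base node in each component $X$ of $G-A$. For $K\in\mathcal K$ in $X$, let $W_K$ consist of the nodes of $X$ separated from the base node by $K$. By (2), $W_K$ meets $R$.

Let $K'\ne K$ be another class in $X$. Any link of $K'$ lies on a circuit in $G-A-K$, and this circuit contains $K'$. So $K'$ lies in one component $Y$ of $X-K$. Likewise, $K$ lies in one component $Y'$ of $X-K'$. Every component of $X-K$ other than $Y$ meets a link of $K$ and avoids $K'$, so it lies in $Y'$. Therefore $V(X)=V(Y)\cup V(Y')$.

If the base node lies in both $Y$ and $Y'$, then $W_K$ and $W_{K'}$ are disjoint. If it lies only in $Y'$, then
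$$W_{K'}\subsetneq V(Y)\subseteq W_K,$$
and no link of $K$ has an end in $W_{K'}$. The remaining case is symmetric. Inclusion of the sets $W_K$ thus makes $\mathcal K$ a rooted forest.

Call $K$ *plain* if it has exactly one child $K'$ and $W_K\setminus W_{K'}$ avoids $R$. At most $|R|$ of the sets $W_K$ contain a node of $R$ lying in no child. These include all childless classes, and there are fewer classes with two or more children than childless ones. So at most $2|R|$ classes are not plain. Their union has $\mathcal D_2$-rank at most $2t+2|R|$, and hence has $O(t)$ links by (1).

If $w\ge3$, then by (2) two components of $X-K$ inside $W_K$ meet $R$, whereas a child lies in only one. A plain class therefore has $w=2$ and consists of three links.

The plain classes form at most $2|R|$ parent–child chains, since each chain ends just above a class that is not plain. Call a plain class a *bundle* if its parent and child are both plain. Each bundle contains exactly one pair, so there are at least $|\mathcal C|-O(t)$ bundles.

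For consecutive plain classes $K,K'$, call $W_K\setminus W_{K'}$ a *piece*. The pieces are disjoint, and exactly six links of $G$, those of $K\cup K'$, leave each one. A partition of a piece into $j\ge2$ parts has at least $(5j-6)/2\ge2(j-1)$ crossing links. Every piece is therefore doubly spanned.

Contract the pieces. In the resulting 5-edge-connected graph $G'$, each bundle consists of three parallel links.

*Step 4: bypassing the bundles.* Call two bundles equivalent if they are equal or their union is a cut of $G'$. Choose a representative of each equivalence class and weight it by the size of its class. Let $\beta(\mathcal P)$ count the representatives crossing a partition $\mathcal P$ of $G'$. We claim that
$$e(\mathcal P)-\tfrac54\beta(\mathcal P)\ge2(|\mathcal P|-1).\tag{3}$$

For two parts, this follows from $e(\mathcal P)\ge\max(5,3\beta(\mathcal P))$. Suppose there are at least three parts. For each crossing representative, charge each of its two parts $1$ if that part has degree five, and $3/2$ otherwise.

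Two parts of degree five cannot share a bundle, since their union would have degree at most four. Each representative thus charges at least $5/2$ in total. Each part retains at least four units of degree:

- A part of degree five meets at most one bundle.
- Any other part meeting at most one representative retains at least $6-3/2$.
- A part meeting two representatives has degree at least seven, since they are inequivalent.
- A part meeting $j\ge3$ representatives retains at least $3j/2$.

Summing proves (3).

Choose a first and a second link in each representative, and let $F$ be the set of first links. For any set $A'$ of second links, (1) and (3), applied to $G'$, give
$$\rho(F\cup A')\ge|F|+|A'|/4.$$
So $F$ is independent, and the second links split into four sets independent in $\mathcal D_2/F$. Delete $F$ and the heaviest of these sets. Two disjoint spanning trees remain, and together they use at most one link of each affected representative. We may name them $T_1,T_2$ so that $T_2$ avoids representatives carrying at least $1/8$ of the weight.

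Add to $T_2$ a link outside $T_1$ from such a representative. The resulting cycle passes through every equivalent bundle exactly once. Hence $G'-E(T_1)$ remains connected when any one of those bundles is deleted. The tree $T_1$ uses at most one link of each bundle. By permuting parallel links, we may assume that it avoids the pair in every bundle.

Finally, extend $T_1$ to $G$ by one of the two trees in each piece. The other tree keeps the piece connected in the complement. If a cycle has its pair in a bundle, its known link, if any, lies inside a piece. In each piece choose the tree that avoids at least half of the relevant known links. The result serves at least $(|\mathcal C|-O(t))/16$ cycles. Together with Step 1, this proves the lemma. ∎

### B. Counting series classes

The next lemma is a form of the cactus description of cuts of size at most two; we give a direct proof.

Let $\Gamma$ be a connected graph, possibly with loops. Write $u\equiv v$ if no cut of size at most two separates $u$ from $v$. Call $v$ *branching* if $v\equiv u$ for some $u\ne v$, and let $\iota(v)$ be the indicator of this property. Let $b(v)$ count the bridges at $v$. Let $s_1$ count the one-link series classes, and put $\tau=\sum_K(|K|-2)^+$, summed over all series classes.

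**Lemma 4.**

1. $\displaystyle s_1-\tau\ \ge\ 2+\sum_v\Big(\frac{\deg_\Gamma(v)+b(v)}2-2+\iota(v)\Big).$
2. *If $v$ is not branching, then the links at $v$ other than loops and bridges split into pairs that are cuts. In particular, $\deg_\Gamma(v)+b(v)$ is even. If such a pair $vu,vu'$ is a whole series class, then $u\equiv u'$.*

*Proof.* Let $\Gamma$ have $m$ links, $b$ bridges, $q$ series classes and $a$ classes of $\equiv$. The cuts of size at most two span a space of dimension $b+\sum_K(|K|-1)=m-q$. All of them respect $\equiv$, so $m-q\le a-1$. Consequently
$$s_1-\tau=2q-(m-b)\ge m+b-2a+2.$$
Part 1 follows because $2a\le\sum_v(2-\iota(v))$.

Suppose a component of $\Gamma-v$ receives three links from $v$. The median of their ends in a spanning tree of that component has three link-disjoint paths to $v$, so $v$ is branching. Otherwise each component receives one link, which is a bridge, or two links, which form a cut.

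For the last assertion, a cut of size at most two separating $u$ from $u'$ would contain exactly one of $vu,vu'$. Its other link would be a third member of their class. ∎

### C. Pruned trees and ladders

Root spanning trees at $r$. A *leaf* is a node other than $r$ of tree degree one.

**Definition 2** (Admissible tree). A spanning tree $T$ is *admissible* if $G-E(T)$ is connected and its known links form a forest. A set $U$ of leaves is *prunable* if $T-U$ is a frame and the known links of $H_U=G-E(T-U)$ still form a forest. The components of this spanning forest are called *clusters*.

A *square* is a 4-cycle of $H_U$ whose links are alternately known and unknown. A *rung* is a two-node cluster with the following properties:

- each node has degree five in $G$, two in $T$, and three in $H_U$;
- the four unknown links of $H_U$ at the cluster form two pairs, each of which is a cut of $H_U$ and lies on a square.

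A leaf outside $U$ is *tied* if its tree link is known and has both ends in one cluster. The root, and all leaves that are neither in $U$ nor tied, are *loose*. The *volume* of a node set is the sum of its degrees in $G$.

Fix a maximal family of node-disjoint short cycles and apply Lemma 3. If $\sigma$ is at least the number of links exposed by the resulting frame, then
$$\text{only } O(\sigma) \text{ short cycles have all their degrees at most seven.}\tag{4}$$
Indeed, each such cycle meets the family, and each node lies on $O(1)$ such cycles.

**Lemma 5** (Ladders are the only obstruction). *Let $T$ be admissible and $U$ prunable, with $\ell$ loose nodes. Suppose that $T-U$ and the frame just chosen each expose at most $\sigma$ links. Then the nodes outside rungs have volume $O(\sigma+\ell)$.*

*Proof.* Obtain $\Gamma$ by contracting the known links of $H_U$. Its nodes are the clusters, and its one-link series classes are exactly the exposed links.

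Let $p(v)$ count the links at $v$ that lie in $T$ but not in $T-U$. Put
$$z(v)=\deg_G(v)+\deg_T(v)+p(v)-6\ \ge0 .$$
For a cluster $Q$, define
$$z(Q)=\sum_{v\in Q}z(v),\qquad c(Q)=\frac{z(Q)+b(Q)}2-1+\iota(Q),$$
where $b$ and $\iota$ refer to $\Gamma$. We have
$$\deg_\Gamma(Q)=\sum_{v\in Q}\big(\deg_G(v)-\deg_T(v)+p(v)\big)-2(|Q|-1).$$
Substituting this and $\sum_v(\deg_T(v)-2)=-2$ into Lemma 4 gives
$$\sigma\ \ge\ 4+\tau+\sum_Qc(Q).\tag{5}$$
Also, $z(Q)$ and $\deg_\Gamma(Q)$ have the same parity. By part 2 of Lemma 4, $c(Q)\ge0$ whenever $z(Q)>0$. In all cases $c(Q)\ge-1$.

A node with $z(v)=0$ is loose or tied. Each tied leaf has its parent in the same cluster. A node $u\ne r$ has at most $z(u)$ children, and $r$ has at most $z(r)+1$. If $\ell(Q)$ counts the loose nodes of $Q$, it follows that
$$|Q|\le2z(Q)+2\ell(Q),\qquad \operatorname{vol}(Q)\le5|Q|+z(Q).\tag{6}$$
In particular, only clusters with loose nodes can have negative charge $c(Q)$. By (5),
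$$\tau+\sum_Qc(Q)^+\le\sigma+\ell .$$

Call $Q$ *regular* if $\ell(Q)=0$ and $c(Q)=0$. Every other cluster satisfies $z(Q)\le6c(Q)^++2\ell(Q)$. By (6), the irregular clusters have total volume $O(\sigma+\ell)$.

A regular cluster is not branching and satisfies $z(Q)\ge1$ and $z(Q)+b(Q)=2$. Suppose it has $y\ge1$ tied leaves. Then $y\le2$ and $|Q|\le2+y$, while $Q$ spans at least $|Q|-1+y$ known links. This forces a known cycle of length at most three, contrary to reducedness. Thus a regular cluster has no tied leaves. It has at most two nodes, each with $z(v)\ge1$ and degree at most seven.

Discard the regular clusters that

- are adjacent in $\Gamma$ to an irregular cluster;
- meet a series class of $\Gamma$ whose size is not two; or
- meet one of the cycles counted in (4).

Classes of size other than two contain at most $\sigma+3\tau$ links, so the discarded volume is $O(\sigma+\ell)$.

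Let $Q$ be a remaining cluster. Neither $Q$ nor its neighbors are branching. By Lemma 4, its non-bridge links split into parallel pairs that are cuts. Each pair lifts to a cycle with at most two known links. This cycle is not short, so it is a square.

If $Q$ were a single node, $z(Q)\le2$ would give it tree degree at most three, and hence $\deg_\Gamma(Q)\ge2$. Since $b(Q)\le1$, it would lie on a square, which is impossible. So $Q$ has two nodes, both with $z(v)=1$, and $b(Q)=0$. In particular, both nodes have tree degree at most two.

The number of leaves of $T$ is at most $2+\sum_v(\deg_T(v)-2)^+$. Only irregular or discarded clusters contribute to the sum, so there are $O(\sigma+\ell)$ leaves. Discard their clusters as well. Every node that now remains has $z(v)=1$ and $\deg_T(v)=2$, so $\deg_G(v)=5$ and $p(v)=0$. Its cluster is a rung. ∎

### D. Eliminating the ladders

*Proof of Lemma 2.* Since $(G,S)$ is reduced, the known links are independent in $\mathcal U_2$. Extend them to a union of two disjoint spanning trees. Either tree is admissible.

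Improve it by single-link exchanges among admissible trees. Maximize first the number of unknown tree links, and then the sum of the node depths. After $O(|V|^3)$ improvements we reach a local optimum $T$. Put $H=G-E(T)$.

*The first frame.* Let $U$ initially contain all leaves whose tree link is unknown. Add further leaves one at a time, as long as the known links of $H_U$ remain a forest. Every leaf left outside $U$ is tied.

We check that $T-U$ is a frame. Suppose a cycle inside $U$ contains an unknown link $vw$, where $v$ is no deeper than $w$. The cycle lies in $H$, so $vw$ is not a bridge of $H$. Replace the tree link at $v$ by $vw$. The new complement is connected, and its known links lie in $H_U$, so the new tree is admissible. It has at least as many unknown links and a larger sum of depths. This contradicts the choice of $T$.

Thus $U$ is prunable and $\ell=1$. Let $\sigma$ be the largest number of links exposed by $T-U$, by the frame from Lemma 3, or by the frame $T^*$ defined next. By (5), $\sigma\ge3$. By Lemma 5, the nodes outside the rungs of $(T,U)$ have volume $O(\sigma)$.

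*The second frame.* Join two rungs when they share a square. Each rung lies on two squares whose unknown pairs are cuts, so this relation arranges the rungs in paths. Each path has a link to a node outside the rungs. Hence there are $O(\sigma)$ paths.

Each path of rungs is a ladder in $H$. Choose a zigzag path through all its nodes, using every rung and one unknown link between consecutive rungs. These zigzags, together with all known links of $H$, form a forest. Extend it to a spanning tree $T^*$ of $H$.

The complement of $T^*$ contains $T$, and its known links are exactly the known links of $T$. So $T^*$ is admissible. It has $O(\sigma)$ leaves, since each leaf is outside the rungs or at the end of a zigzag. Lemma 5, applied to $(T^*,\emptyset)$, shows that the nodes outside its rungs also have volume $O(\sigma)$.

*Comparing the frames.* Call a node *good* if it lies in a rung for both frames. The other nodes have volume $O(\sigma)$. A good node has exactly two links in $T$, one known and one unknown.

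Suppose that a good node $v$ has only good neighbors and meets no parallel pair of unknown links. Let $vv'$ be its unknown link in $T$, and let $vw$ be one of its unknown links in $H$. Then $w\ne v'$. The path from $v$ to $w$ in $T$ therefore contains a known link $f$ at $v$ or at $v'$.

Consider the spanning tree $T-f+vw$. Its complement is connected, because $vw$ lies on a square in $H$. One end of $f$ lies in a two-node component of the known links of $H$. There are no parallel known links, so $f$ leaves that component and creates no known cycle. The new tree is admissible and has one more unknown link than $T$, a contradiction.

Consequently, every good node is adjacent to a node that is not good, or lies on a cycle counted in (4). There are only $O(\sigma)$ good nodes, each of degree five. Hence
$$2|E|=\operatorname{vol}(V)=O(\sigma).$$
The best of the three frames exposes $\Omega(|E|)$ links, and all three were constructed in polynomial time. ∎
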